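# The Limits of Random Fourier Features for Kernel Power $K$-means: Tight Bounds over All Membership Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

RFF-based kernel power $k$-means (Chen et al. 2025) replaces the Gaussian kernel by random Fourier features (RFF) and optimizes over membership matrices. Its relative error guarantee, with $\mathrm{poly}(\varepsilon^{-1}\log k)$ features, is inherited from a theorem about hard partitions. We determine how many features the membership objective itself requires. For $n$ points in the unit ball of $\mathbb R^d$ and any power $s\le-1$, preserving the objective of every membership matrix within $1\pm\varepsilon$ takes, in the worst case,
$$\Theta\left(\frac{\min\{d,\;k+\sqrt{n\,k^{1/|s|}}\}}{\varepsilon^2}+\frac{\min\{d,\log n\}^2}{\varepsilon}\right)$$
features. At constant accuracy, the first term is necessary for every feature map, including nonlinear and data-dependent ones. For large $n$, order $d^2$ features are necessary for every data-independent choice of frequencies and weights. We also show that with too few features, approximate and even exact minimizers can be arbitrarily poor in the kernel space.

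## Introduction

Kernel power $k$-means (KPKM) smooths the kernel $k$-means objective by replacing the minimum over centroids with a power mean (Xu and Lange 2019; Paul et al. 2022). Its iterations take time quadratic in the sample size. To reduce this cost, Chen et al. (2025) propose RFF-KPKM, which works with $D$ random Fourier features. A centroid computed from these features does not lie in the kernel space. They therefore optimize over a *membership matrix*, whose columns express the centroids as combinations of data points and can be evaluated in either space.

Their analysis makes two claims about relative error. The proof of their Lemma 3 asserts that $O(d\varepsilon^{-2}\log(1/\varepsilon))$ features preserve all squared point-to-centroid distances within $1\pm\varepsilon$. Their Theorem 3 states that $\mathrm{poly}(\varepsilon^{-1}\log k)$ features suffice for the minimizer in the limit $n,-s\to\infty$. This raises a natural question: how few features can preserve the objective that RFF-KPKM actually optimizes?

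Existing dimension reduction results do not answer it. They treat centroids that are cluster means, data points, members of a finite candidate set, or arbitrary vectors. A membership matrix places centroids anywhere in the convex hull of the data, and we show that this case behaves differently from all of these.

Our contributions are as follows:

1) We determine the required number of RFF up to absolute constants, simultaneously in $n,d,k,s$ and $\varepsilon$ (Theorem 1). For fixed $k$ and $\varepsilon$, it has order $\sqrt n$ in high dimension and order $d^2$ for large samples. The latter disproves the point-to-centroid assertion above.

2) We extend the lower bounds beyond RFF. The $\sqrt n$ barrier holds for every feature map, and the $d^2$ barrier holds for every data-independent Fourier map (Theorem 2).

3) We show that the obstruction reaches the solutions. Near-minimizers can have approximation ratio $\Omega(n/D^2)$ (Theorem 3), and exact minimizers can have unbounded ratio whenever $D<d$ (Theorem 4).

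## Notations

The data set $S=(x_1,\dots,x_n)$ lies in the unit ball of $\mathbb R^d$, and repeated points are allowed. The kernel is $K(x-x')$ with $K(z)=e^{-\|z\|^2/2}$, and its feature map is $\phi$. We assume $n\ge4k$ and $s\in[-\infty,-1]$, and put
$$\kappa=k^{1/|s|}\in[1,k],\qquad N=\min\{d,\;k+\sqrt{n\kappa}\},\qquad L=\min\{d,\log n\}.$$
Then $1\le L\le N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The imaginary unit is $\mathrm i$.

## Related Work

### Kernel Power $K$-means

The power mean is $M_s(y)=(\frac1k\sum_j y_j^s)^{1/s}$, extended continuously to $[0,\infty)^k$, with $M_{-\infty}(y)=\min_jy_j$. KPKM minimizes the sum, over the data, of the power mean of the squared distances to $k$ centroids. Each of its updates produces convex combinations of the mapped data (Paul et al. 2022).

### Random Fourier Features

Rahimi and Recht (2007) draw independent frequencies $\omega_1,\dots,\omega_D\sim\mathcal N(0,I_d)$ and set
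$$\tilde\phi(x)=D^{-1/2}\big(\sin(\omega_t\cdot x),\cos(\omega_t\cdot x)\big)_{t\le D}.$$
Distances between *pairs of points* are preserved with $O(\varepsilon^{-2}\log n)$ features, or with $\tilde O(d/\varepsilon^2)$ on a bounded domain (Chen and Phillips 2017, revised version). Costs of *hard partitions* are preserved with $\mathrm{poly}(\varepsilon^{-1}\log k)$ features (Cheng et al. 2023); see Dutta and Dutta (2026) for data on manifolds. Belhadji and Gribonval (2024) give relative error bounds between mixtures of a few separated atoms. The centroids considered here may have any number of atoms, with no separation.

### Dimension Reduction for Clustering

For Euclidean data and constant accuracy, random projections need $\Theta(\log k)$ dimensions to preserve partition costs (Makarychev, Makarychev, and Razenshteyn 2019). They need $\Theta(\log n)$ when centroids are data points (Charikar and Waingarten 2025). Jiang et al. (2025) refine the discrete case. They also observe that no linear reduction preserves the cost of all unrestricted centroids, because a centroid can be moved along the null space. Our lower bounds use this idea inside the convex hull, together with the observation of Chen and Phillips that RFF become linear at small scales.

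## Limits of RFF-based Kernel Power $K$-means

### Problem Statement

Let $\mathcal W$ be the set of $n\times k$ matrices whose columns $W^{(j)}$ are probability vectors. For a probability vector $w$, define
$$y_i(w)=\Big\|\phi(x_i)-\sum_l w_l\phi(x_l)\Big\|^2,\qquad f_s(W)=\sum_{i=1}^nM_s\big(y_i(W^{(1)}),\dots,y_i(W^{(k)})\big).$$
Define $\tilde y_i$ and $\tilde f_s$ in the same way from $\tilde\phi$. The *distortion* is
$$\Delta(S)=\inf\{\varepsilon\ge0:\ |\tilde f_s(W)-f_s(W)|\le\varepsilon f_s(W)\ \text{ for all }W\in\mathcal W\}.$$
If $\Delta(S)\le\varepsilon<1$, every $A$-approximate minimizer of $\tilde f_s$ is an $A\frac{1+\varepsilon}{1-\varepsilon}$-approximate minimizer of $f_s$.

Chen et al. formally allow negative weights, although their algorithm never produces them. Allowing them can only increase the distortion, so our lower bounds also cover their formulation.

### Theoretical Analysis

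**Relative Error.** Our main result determines the worst-case distortion.

**Theorem 1.**

*(a) If $D\ge N$, then every data set satisfies*
$$\mathbb E\,\Delta(S)\le C\left(\sqrt{N/D}+L^2/D\right).$$

*(b) If $D\ge N$, then some data set satisfies $\Delta(S)\ge c(\sqrt{N/D}+L^2/D)$ with probability at least $1/4$. If $D<N$, then some data set satisfies $\Delta(S)\ge c$ with probability at least $1/4$.*

*Consequently, for $0<\varepsilon<c$, the least $D$ such that every data set has $\Delta(S)\le\varepsilon$ with probability at least $0.9$ is $\Theta(N/\varepsilon^2+L^2/\varepsilon)$.*

**Remark:** For fixed $k$ and $\varepsilon$ and large $n$, there are four regimes.

| Data dimension | Number of features |
|---|---|
| $d\le\log n$ | $\Theta(d^2)$ |
| $\log n\le d\le\log^2n$ | $\Theta(\log^2n)$ |
| $\log^2n\le d\le\sqrt n$ | $\Theta(d)$ |
| $d\ge\sqrt n$ | $\Theta(\sqrt n)$ |

The power also matters. In high dimension, $s=-1$ needs order $\sqrt{nk}$ features, whereas $|s|\ge\log k$ needs order $k+\sqrt n$.

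Preserving every $y_i(w)$ within $1\pm\varepsilon$ implies $\Delta(S)\le\varepsilon$. The first row therefore disproves the relative estimate in the proof of Lemma 3 of Chen et al. That step applies an entrywise upper bound on the kernel to a term with a negative sign. The additive conclusion of their lemma is not contradicted.

**Other Feature Maps.** We next ask whether a different construction can avoid the two barriers.

**Theorem 2.**

*(a) There is a data set with the following property. If $\psi:S\to\mathbb R^p$ is any map whose objective $f_s^\psi$ satisfies $f_s/10\le f_s^\psi\le10f_s$ on $\mathcal W$, then $p\ge cN$.*

*(b) Fix $d,k,s$ and $\varepsilon\in(0,1)$. Replace $\tilde\phi$ by $(\sqrt{a_t}\sin(\omega_t\cdot x),\sqrt{a_t}\cos(\omega_t\cdot x))_{t\le D}$, where the frequencies and the weights $a_t\ge0$ have any fixed joint distribution. If*
$$D<\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{d(d+2)}3,$$
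*then there are data sets $S_1,S_2,\dots$ with $\Pr(\Delta(S_j)>\varepsilon)\to1$.*

**Remark:** If $d\ge\log^2n$, then $L^2\le CN$. At constant accuracy, plain RFF are then optimal up to a constant factor among all feature maps, including Nyström features and kernel PCA. Part (b) covers orthogonal, quasi-Monte Carlo and data-independent importance-sampled frequencies.

**Quality of Minimizers.** One might hope that distortion occurs only at poor solutions. The next two results rule this out.

**Theorem 3.** *Let $D+1\le\min\{d,n/8\}$ and $\delta>0$. There is a data set for which, with probability at least $1-\delta$, some $W\in\mathcal W$ satisfies*
$$\tilde f_s(W)\le(1+\delta)\min_{\mathcal W}\tilde f_s\qquad\text{and}\qquad f_s(W)\ge f_{-\infty}(W)\ge\frac{n}{24(D+1)^2}\min_{\mathcal W}f_s.$$

**Theorem 4.** *Let $1\le D<d$, $0<\eta\le1/2$ and $s_n\to-\infty$. There is a distribution $\rho$ on the unit ball, with optimal kernel $k$-means risk at most $2\eta$, for which the following holds. For an i.i.d. sample from $\rho$, almost surely for all large $n$, some exact minimizer $W$ of $\tilde f_{s_n}$ satisfies*
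$$\int\min_j\Big\|\phi(x)-\sum_lW_{lj}\phi(x_l)\Big\|^2d\rho(x)\ge\frac1{200}.$$

**Remark:** Theorem 3 of Chen et al. is stated under an identifiability assumption, which we do not impose. Theorem 4 shows that, for general distributions, its conclusion cannot hold for every minimizer when $D<d$. Theorems 3 and 4 exhibit bad solutions. They do not assert that the iteration of Chen et al. selects them.

### Complexity Analysis

Computing the features costs $O(ndD)$, and each iteration costs $O(nkD)$. For fixed $k$ and $\varepsilon$, Theorem 1 gives a guarantee for all membership matrices at $O(n^{3/2})$ time per iteration in every dimension. Exact KPKM takes $O(n^2)$. When $d\ge\sqrt n$, Theorem 2(a) shows that any explicit feature matrix with this guarantee has $\Omega(n^{3/2})$ entries in the worst case.

## Conclusion

We have determined the number of Gaussian RFF needed to preserve the KPKM objective over all membership matrices. It is much larger than the number needed for hard partitions, and in high dimension no feature map does better at constant accuracy. The optimal dependence on $\varepsilon$ for data-dependent maps is not settled here.

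## A. Proof of Theorems

Write $P$ for expectation over $\omega\sim\mathcal N(0,I_d)$ and $P_D$ for the average over $\omega_1,\dots,\omega_D$. We identify $\phi(x)$ and $\tilde\phi(x)$ with the function $e^{\mathrm i\omega\cdot x}$ in $L^2(P)$ and $L^2(P_D)$, respectively. Let $\Omega$ have rows $\omega_t$, let $G=\Omega/\sqrt D$, and put $\gamma(T)=P\sup_{v\in T}|\omega\cdot v|$.

We use symmetrization and the following standard results. For (F1) and (F4), see Vershynin (2018).

- **(F1)** A 1-Lipschitz function $X$ of a standard Gaussian vector satisfies $\Pr(\pm(X-\mathbb EX)\ge u)\le e^{-u^2/2}$. A $D\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt D+\sqrt m$.
- **(F2)** Centered jointly Gaussian variables satisfy $\Pr(\max_l|X_l|\le u)\ge\prod_l\Pr(|X_l|\le u)$ (Šidák 1967).
- **(F3)** If $T$ lies in the unit ball, then with probability at least $1-2e^{-u^2}$ we have $\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le C(\gamma(T)+u)/\sqrt D$ (Liaw et al. 2017).
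- **(F4)** Suppose a process satisfies $\|X_z-X_{z'}\|_{\psi_2}\le\varrho(z,z')$ for a metric $\varrho$ on $Z$ with covering numbers $\mathcal N(r)$. Then with probability at least $1-2e^{-u^2}$,
$$\sup_{z,z'}|X_z-X_{z'}|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+u\,\mathrm{diam}_\varrho Z\Big).$$

The function $M_s$ is nondecreasing, homogeneous and concave, and it lies between the minimum and maximum of its arguments. For positive $y$ and finite $s$, put $\pi_j=y_j^s/\sum_ly_l^s$. Differentiation gives
$$\partial_jM_s(y)=\kappa\pi_j^{1-1/s}=M_s(y)\pi_j/y_j.$$
The partial derivatives thus sum to at most $\kappa$. This and the tangent plane inequality give, for $\tau\ge0$,
$$M_s(y+\tau\mathbf 1)\le M_s(y)+\kappa\tau,\tag{1}$$
$$M_s(y')\le M_s(y)\sum_j\pi_j\,y'_j/y_j.\tag{2}$$
Inequality (1) extends to $y\ge0$ by continuity. Both hold for $s=-\infty$, with $\pi$ the point mass at a smallest coordinate.

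### A.1 Proof of Theorem 1(a)

Let $V=\min_{\mathcal W}f_s$ and $\tau=V/(n\kappa)$. Suppose that
$$|\tilde y_i(w)-y_i(w)|\le\eta\,(y_i(w)+\tau)\quad\text{for all }i,w.\tag{3}$$
By (1), $\tilde f_s\le(1+\eta)f_s+\eta V$. Similarly $(1-\eta)f_s\le\tilde f_s+\eta V$, which is trivial if $\eta\ge1$. Hence $\Delta(S)\le2\eta$, and it suffices to bound the expectation of the least $\eta$ in (3).

We first split each point-to-centroid vector into a linear part and a remainder. Nonnegativity of the weights controls the total mass of the remainder. For $0<\|z\|\le2$, put
$$g_z(\omega)=\mathrm i\,\omega\cdot z+\frac{e^{\mathrm i\omega\cdot z}-1-\mathrm i\,\omega\cdot z}{1-K(z)}.$$
This function depends only on $\xi=\omega\cdot z/\|z\|$. Since $1-K(z)\ge\|z\|^2/5$, it satisfies $|g_z|\le C(1+\xi^2)$.

**Lemma 1.** *Fix $i,w$. Let $z_l=x_l-x_i$ and $h=\sum_lw_le^{\mathrm i\omega\cdot z_l}-1$, so that $y_i(w)=P|h|^2$ and $\tilde y_i(w)=P_D|h|^2$. Put $b_i(w)=\sum_lw_lK(z_l)z_l$ and $a_l=w_l(1-K(z_l))\ge0$. Then*
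$$h=\mathrm i\,\omega\cdot b_i(w)+\sum_{l:z_l\ne0}a_lg_{z_l},\qquad \|b_i(w)\|^2+\Big(\sum_la_l\Big)^2\le y_i(w).$$

*Proof.* The identity follows from the definition of $g_z$. Moreover, $Ph=-\sum_la_l$ and $P[\omega h]=\mathrm i\,b_i(w)$. The constant $1$ and the coordinates of $\omega$ are orthonormal, so Bessel's inequality gives the bound. ∎

If $y_i(w)=0$, then $h=0$ and (3) is trivial. We ignore such pairs below.

The next lemma is the source of the term $\sqrt{n\kappa}$. Bellec (2019) gives related bounds in terms of the number of vertices and their largest norm.

**Lemma 2.** *If $\sum_l\|q_l\|^2\le Q$ and $T$ is the intersection of $\mathrm{conv}\{\pm q_l\}$ with the unit ball, then $\gamma(T)\le CQ^{1/4}$.*

*Proof.* A standard normal $\xi$ satisfies $\Pr(|\xi|\le x)\ge e^{-C/x^2}$ for all $x>0$. This follows from Chebyshev's inequality for $x\ge2$ and from $\Pr(|\xi|\le x)\ge cx$ otherwise.

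Let $u=Q^{1/4}$ and $B=\{x:\max_l|x\cdot q_l|\le u\}$. By (F2), $\Pr(\omega\in B)\ge e^{-CQ/u^2}=e^{-Cu^2}$. By (F1), the same probability is at most $\exp(-(\mathbb E\,\mathrm{dist}(\omega,B))^2/2)$. Thus $\mathbb E\,\mathrm{dist}(\omega,B)\le Cu$. Finally, $|\omega\cdot v|\le u+\mathrm{dist}(\omega,B)$ for every $v\in T$. ∎

**Lemma 3.** *Let $T_i$ consist of $0$ and all vectors $b_i(w)/\sqrt{y_i(w)+\tau}$, and let $T=\bigcup_iT_i$. Then $T$ lies in the unit ball and $\gamma(T)\le C\sqrt N$.*

*Proof.* Lemma 1 gives the first claim, and hence $\gamma(T)\le\sqrt d$.

Fix $i$. By Bessel's inequality, the real-linear map $B_iF=\mathrm{Im}\,P[\omega e^{-\mathrm i\omega\cdot x_i}F]$ is a contraction from $L^2(P)$ to $\mathbb R^d$. It satisfies $B_i\phi(x_l)=K(z_l)z_l$. Let $\theta_1,\dots,\theta_k$ be centroids attaining $V$, and let $E$ be the span of their images under $B_i$. Then
$$\sum_l\mathrm{dist}(K(z_l)z_l,E)^2\le\sum_l\min_j\|\phi(x_l)-\theta_j\|^2\le V.$$

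If $V=0$, then $T_i\subset E$. Otherwise, let $q_l$ be the projection of $K(z_l)z_l/\sqrt\tau$ onto $E^\perp$. Then $\sum_l\|q_l\|^2\le n\kappa$, and the projection of $T_i$ onto $E^\perp$ lies in the set of Lemma 2. In both cases,
$$\gamma(T_i)\le\sqrt k+C(n\kappa)^{1/4}.$$
By (F1) and a union bound, $\gamma(T)\le\max_i\gamma(T_i)+C\sqrt{\log n}$. Since $\log n\le\sqrt{n\kappa}$, the claim follows. ∎

Products of remainders have the tails of fourth powers of Gaussians. We handle them by the standard device of separating the largest summands, as in Adamczak et al. (2010).

**Lemma 4.** *Let $1\le\ell\le D$. Consider at most $e^{20\ell}$ functions $F_a$ satisfying $|F_a(\omega)|\le1+\sum_{q=1}^4(\omega\cdot v_{a,q})^4$ for unit vectors $v_{a,q}$. Let $Z=\{0\}$; if $\ell\ge d$, the set $Z$ may instead be the ball of radius $4$. Then*
$$\mathbb E\max_a\sup_{z\in Z}\big|(P_D-P)[F_ae^{\mathrm i\omega\cdot z}]\big|\le C\big(\sqrt{\ell/D}+\ell^2/D\big).$$

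*Proof.* For a unit vector $v$, let $\xi_j^*$ be the $j$-th largest of the numbers $|\omega_t\cdot v|$. A union bound over subsets gives $\Pr(\xi_j^*>x)\le(eD/j)^je^{-jx^2/2}$. Let $\Lambda\ge1$ be the least number such that
$$(\xi_j^*)^2\le\Lambda\big(\ell/j+\log(eD/j)\big)$$
for all $j$ and all the vectors $v_{a,q}$. For $x\ge40$,
$$\Pr(\Lambda>x)\le4e^{20\ell-x\ell/2}\sum_{j\ge1}e^{-j}\le4e^{20-x/2}.$$
Each moment of $\Lambda$ is therefore bounded by a constant.

Let $I_a$ be the union, over the four vectors $v_{a,q}$, of the $\lceil\ell\rceil$ indices with largest $|\omega_t\cdot v_{a,q}|$. Then $|I_a|\le8\ell$. Using $\log^2(eD/j)\le C\sqrt{D/j}$, we obtain
$$\sum_{t\in I_a}|F_a(\omega_t)|\le C\Lambda^2\sum_{j\le8\ell}\big(\ell^2/j^2+\sqrt{D/j}\big)\le C\Lambda^2(\ell^2+\sqrt{\ell D}).\tag{4}$$
Outside $I_a$ all four ranks exceed $\ell$, so
$$\frac1D\sum_{t\notin I_a}|F_a(\omega_t)|^4\le\frac{C\Lambda^8}D\sum_{j\le D}\log^8(eD/j)\le C\Lambda^8.\tag{5}$$

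Symmetrize with independent signs $\epsilon_t$ and condition on the frequencies. Inequality (4) bounds the contribution of $I_a$. It remains to bound
$$X_a(z)=D^{-1}\sum_{t\notin I_a}\epsilon_tF_a(\omega_t)e^{\mathrm i\omega_t\cdot z}.$$
By (5), $\|X_a(0)\|_{\psi_2}\le C\Lambda^2/\sqrt D$. A union bound over $a$ settles the case $Z=\{0\}$.

For the ball, combine (5), Cauchy–Schwarz and $|e^{\mathrm ix}-e^{\mathrm ix'}|^4\le4|x-x'|^2$ to get
$$\|X_a(z)-X_a(z')\|_{\psi_2}\le C\Lambda^2\|G\|^{1/2}D^{-1/2}\|z-z'\|^{1/2}.$$
The entropy integral of $Z$ in the metric $\|z-z'\|^{1/2}$ is at most $C\sqrt d\le C\sqrt\ell$. By (F4) and a union bound over $a$, the conditional expectation of $\max_a\sup_z|X_a(z)|$ is at most $C\Lambda^2(1+\|G\|^{1/2})\sqrt{\ell/D}$. Since $D\ge d$, we have $\mathbb E\|G\|\le2$. Cauchy–Schwarz completes the proof. ∎

We now bound $\eta$ in two cases.

**Case $d\le\log n$.** Here $N=L=d$. Taylor's formula gives
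$$e^{\mathrm i\omega\cdot z}-1-\mathrm i\,\omega\cdot z=-(\omega\cdot z)^2\int_0^1(1-u)e^{\mathrm iu\,\omega\cdot z}\,du.$$
By Lemma 1, $h/\sqrt{y_i(w)}$ is therefore a mixture of functions $(\omega\cdot v)^re^{\mathrm i\omega\cdot z}$ with $r\in\{1,2\}$, $\|v\|=1$ and $\|z\|\le2$. The complex mixing measure has total variation at most $C$. Expanding $|h|^2$ yields
$$\eta\le C\max_{2\le r\le4}\ \sup_{\|z\|\le4,\ \|v_q\|=1}\Big|(P_D-P)\Big[e^{\mathrm i\omega\cdot z}\prod_{q=1}^r\omega\cdot v_q\Big]\Big|.$$
By multilinearity, restricting each $v_q$ to a $1/8$-net of size at most $17^d$ loses at most a factor of $2$. Lemma 4 with $\ell=d$ gives the result.

**Case $d>\log n$.** Here $L=\log n$. Let $z,z'$ range over the at most $n^2$ nonzero differences of data points. Lemma 1 gives $\eta\le A_1+2A_2+A_3$, where
$$A_1=\sup_{v\in T}|(P_D-P)(\omega\cdot v)^2|,\qquad A_2=\max_z\sup_{v\in T}|(P_D-P)[(\omega\cdot v)g_z]|,$$
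$$A_3=\max_{z,z'}|(P_D-P)[g_z\overline{g_{z'}}]|.$$
By (F3), Lemma 3 and $D\ge N$, we have $\mathbb EA_1\le C\sqrt{N/D}$. By Lemma 4, $\mathbb EA_3\le C(\sqrt{L/D}+L^2/D)$.

For $A_2$, fix $z$ and write $\omega=\xi u+\omega^\perp$ with $u=z/\|z\|$. Since $g_z$ depends only on $\xi$,
$$(P_D-P)[(\omega\cdot v)g_z]=(u\cdot v)(P_D-P)[\xi g_z]+v\cdot P_D[\omega^\perp g_z].$$
Lemma 4 bounds the first term uniformly in $z$ and $v$, just as for $A_3$.

Conditionally on $\xi_1,\dots,\xi_D$, the real and imaginary parts of $P_D[\omega^\perp g_z]$ are each a standard Gaussian vector in $u^\perp$ times a scalar of size at most $(P_D|g_z|^2/D)^{1/2}$. For each of these at most $2n^2$ standard vectors $Y$, Jensen's inequality gives $\mathbb E\sup_{v\in T}|v\cdot Y|\le\gamma(T)$. By (F1) and a union bound, the largest of these suprema has second moment at most $C(\gamma(T)^2+\log n)\le CN$. Also,
$$\mathbb E\max_zP_D|g_z|^2\le C+\mathbb EA_3\le C(1+L^2/D).$$
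By Cauchy–Schwarz, the second term contributes at most $C\sqrt{N/D}\sqrt{1+L^2/D}$ to $\mathbb EA_2$. Since $N\le D$, this is at most $C(\sqrt{N/D}+L^2/D)$. ∎

### A.2 Proof of Theorem 1(b)

**Small scales.** Fix a configuration $X=(x_i)$ and use the data set $\zeta X$ with $\zeta\downarrow0$. Put $\theta_j=\sum_lW_{lj}x_l$. The quantities $y_i/\zeta^2$ and $\tilde y_i/\zeta^2$ are quadratic forms in $w$ with convergent coefficients. Hence, for every $\Omega$ and uniformly in $W$,
$$\zeta^{-2}f_s\to F_s:=\sum_iM_s\big((\|x_i-\theta_j\|^2)_j\big),\qquad\zeta^{-2}\tilde f_s\to\tilde F_s:=\sum_iM_s\big((\|G(x_i-\theta_j)\|^2)_j\big).\tag{6}$$
Suppose the limiting objectives have distortion at least $x>0$ with probability at least $1/2$. By Fatou's lemma, some deterministic $\zeta$ then gives $\Delta(\zeta X)\ge x/2$ with probability at least $1/4$.

Let $X_m$ consist of $\pm e_1,\dots,\pm e_m$ and $n-2m$ copies of the origin. Its convex hull is the unit $\ell_1$ ball of $\mathbb R^m$. Put $\alpha=1/2000$ and $c_1=\alpha^2/4$.

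**Lemma 5.** *Let $1\le m\le c_1N$, $r^2=\alpha/\max\{m,\kappa\}$ and $H=(n-2m)M_s(r^2,1,\dots,1)>0$. Then:*

*(i) The convex hull of $X_m$ contains the ball of radius $r$ in $\mathbb R^m$.*

*(ii) At $y=(r^2,1,\dots,1)$, the weight in (2) satisfies $\pi_1\ge1-\alpha$.*

*(iii) One can choose $\theta_2,\dots,\theta_k$ among the points $\pm e_l$ so that, for every $\theta_1$ in the hull, the $2m$ nonzero points contribute at most $16\alpha H$ to $F_s$.*

*Proof.* Since $N\le2n$, we have $n-2m\ge n/2$. Part (i) follows from $r\sqrt m\le1$.

For finite $s$, we have $1-\pi_1\le kr^{2|s|}=(\kappa r^2)^{|s|}\le\alpha$. For $s=-\infty$, we have $\pi_1=1$. This proves (ii), and also $M_s(y)=\kappa r^2\pi_1^{1/|s|}\ge\kappa r^2/2$.

For (iii), either $m\le\alpha^2k/2$ or $m\le\alpha^2\sqrt{n\kappa}/2$. In the first case $2m\le k-1$, so we place a centroid on every nonzero point and these points contribute zero. In the second case $r^2\ge\alpha/\sqrt{n\kappa}$, so $H\ge\alpha\sqrt{n\kappa}/4$. For any choice of centroids, the nonzero points contribute at most $8m\le16\alpha H$. ∎

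**The first term.** We show, for every $D$, that some data set has distortion at least $c\sqrt{\min\{N,D\}/D}$ with probability at least $1/4$. Put $m=\lfloor c_1\min\{N,D\}\rfloor$, and let $m_0$ be a large absolute constant.

If $m<m_0$, use $X_1$ with all centroids at the origin. Then $\tilde F_s/F_s=\|Ge_1\|^2$ has the law of $\chi_D^2/D$. By the central limit theorem and the absence of atoms, it differs from $1$ by at least $c/\sqrt D$ with probability at least $1/2$, uniformly in $D$. This suffices because $\min\{N,D\}\le C$.

If $m\ge m_0$, use $X_m$ and put $\nu=\sqrt{m/D}\le1$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\|Gv\|^2$ over unit $v\in\mathbb R^m$. We claim that with probability at least $1/2$,
$$\lambda_-\le1-\nu/4,\qquad\lambda_+\le1+8\nu.\tag{7}$$
By (F1), the second inequality fails with probability at most $e^{-m/2}$.

For the first, we use one step of Gaussian bidiagonalization (Silverstein 1985). Let $\Omega_1,\dots,\Omega_m$ be the first $m$ columns of $\Omega$. Put $q=(\Omega_l\cdot\Omega_1/\|\Omega_1\|)_{l=2}^m$ and $v=(1,-q/\|q\|)/\sqrt2$. Decomposing along $\Omega_1$ and its orthogonal complement gives
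$$2\|\Omega v\|^2=(\chi_D-\chi_{m-1})^2+\chi_{D-1}^2,$$
where the chi variables have the indicated degrees of freedom. With probability at least $0.9$, each is within $C$ of the square root of its index. In that event,
$$\|Gv\|^2\le1-\nu+\nu^2/2+C\nu/\sqrt m\le1-\nu/4.$$
This proves (7).

Choose $\theta_1$ of norm $r$ in a direction attaining $\lambda_-$, and choose the other centroids by Lemma 5. Apply (2) at the origin, and bound the expansion at every other point by $\lambda_+$. With
$$\beta=\pi_1H/F_s\ge\frac{1-\alpha}{1+16\alpha}\ge1-17\alpha,$$
we obtain
$$\tilde F_s/F_s\le\beta\lambda_-+(1-\beta)\lambda_+\le1-\nu/4+17\alpha\cdot\tfrac{33}4\nu\le1-\nu/8.$$
Together with (6), this proves the first term and the statement for $D<N$.

**The second term.** Let $D\ge N$, and now put $m=\lfloor L/8\rfloor$. If $m<m_0$ or $D\ge m^3$, then $L^2/D\le C\sqrt{N/D}$ and the first term suffices. Assume that $m\ge m_0$ and $D<m^3$.

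Let $U$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with $|U|\le5^m$, and put $\zeta=1/(2\sqrt m)$. The data consist of $\pm\zeta u$ for $u\in U$, with all remaining points at the origin. Since $n\ge e^{8m}$, at least $n/2$ points are at the origin.

Choose $u\in U$ closest to the direction of the projection of $\omega_1$ onto $\mathbb R^m$. With probability at least $0.9$, this projection has norm in $[0.9\sqrt m,1.1\sqrt m]$. In that event $\zeta\,\omega_1\cdot u\in[1/4,1]$.

Let every column of $W$ put mass $1/2$ on each of $\pm\zeta u$. The exact and approximate costs of a point at the origin are
$$y=P(1-\cos(\zeta\,\omega\cdot u))^2,\qquad\tilde y=P_D(1-\cos(\zeta\,\omega\cdot u))^2,$$
and $c/m^2\le y\le C/m^2$. The first frequency contributes at least $c/D$ to $\tilde y$. The other frequencies are independent of $u$, and each of their summands has mean $y$ and variance at most $C\zeta^8\le Cy^2$. By Chebyshev's inequality, with probability at least $0.8$,
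$$\tilde y/y\ge1+c\,m^2/D-C/\sqrt D\ge1+c'm^2/D.$$
The last step uses $D<m^3$ and $m\ge m_0$.

The nonzero points contribute at most $8\cdot5^m$ to $f_s(W)$, while the origin contributes at least $c\,e^{8m}/m^2$. Therefore
$$\frac{\tilde f_s(W)}{f_s(W)}\ge\frac{1+c'm^2/D}{1+e^{-m}}\ge1+c\,L^2/D,$$
where we used $m^2/D>1/m$.

Choosing the data set for the larger of the two terms proves (b). The final assertion of Theorem 1 follows from (b), (a) and Markov's inequality. ∎

### A.3 Proof of Theorem 2

**(a)** Put $m=\lfloor c_1N\rfloor$. If $m=0$, the claim follows from $p\ge1$. Otherwise use $\zeta X_m$, with $\zeta$ small enough that $|\zeta^{-2}f_s-F_s|\le\alpha H$ on $\mathcal W$.

Suppose $p<m$. Then some $a\in\mathbb R^m$ with $\|a\|=r$ satisfies
$$\sum_la_l\big(\psi(\zeta e_l)-\psi(-\zeta e_l)\big)=0.$$
Define $W$ and $W'$ with columns $2,\dots,k$ as in Lemma 5. The first column of $W$ puts mass $|a_l|$ on $\mathrm{sign}(a_l)\zeta e_l$. The first column of $W'$ puts mass $|a_l|/2$ on each of $\pm\zeta e_l$. Both put the remaining mass on the same copy of the origin.

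The two matrices have identical centroids under $\psi$, so $f_s^\psi(W)=f_s^\psi(W')$. In (6), however, $W$ has $\theta_1=a$ and $W'$ has $\theta_1=0$. Thus $F_s(W)\ge H$ and $F_s(W')\le16\alpha H$. Since $1-\alpha>100\cdot17\alpha$, we get $f_s(W)>100f_s(W')$, a contradiction. Hence $p\ge m\ge c_1N/2$.

**(b)** Let $z_1,z_2,\dots$ be dense in the unit ball. Let $S_j$ consist of $\pm z_1,\dots,\pm z_j$ and $4kj^2$ copies of the origin. Fix a realization of the map for which $\Delta(S_j)\le\varepsilon$ infinitely often.

Take every column uniform on $\pm z_l$, divide both objectives by $4kj^2$, and let $j\to\infty$ along this subsequence. For $z=z_l$, and by continuity for every $z$ in the ball, we obtain
$$\sum_ta_t(1-\cos(\omega_t\cdot z))^2\in(1\pm\varepsilon)\,P(1-\cos(\omega\cdot z))^2.$$
Letting $z\to0$ along a unit vector $v$ gives $\sum_ta_t(\omega_t\cdot v)^4\in3(1\pm\varepsilon)$.

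We finish with the classical argument for Euclidean subspaces of $\ell_4$ (see Figiel, Lindenstrauss, and Milman 1977). Taking $v$ parallel to $\omega_t$ gives $a_t\|\omega_t\|^4\le3(1+\varepsilon)$. Averaging over the sphere gives $\sum_ta_t\|\omega_t\|^4\ge(1-\varepsilon)d(d+2)$. Together these contradict the hypothesis on $D$.

Every realization therefore has $\Delta(S_j)>\varepsilon$ for all large $j$, which proves the claim. ∎

### A.4 Proof of Theorem 3

Put $m=D+1$. Let $X$ consist of $\pm e_1,\dots,\pm e_m$, the points $2^{-j}e_1$ for $1\le j\le k$, and $n-2m-k\ge n/2$ copies of the origin. Placing all centroids at the origin shows that $\min F_s<3m$. Almost surely $Ge_1\ne0$, so $GX$ has more than $k$ distinct points and $\min\tilde F_s>0$.

Take centroids $\theta_1,\dots,\theta_k$ in the unit $\ell_1$ ball of $\mathbb R^m$ that minimize $\tilde F_s$. Since $m>D$, some $a\in\mathbb R^m$ satisfies $Ga=0$ and $\|a\|_1=1/2$. Whenever $\|\theta_j\|_1<1/2$, replace $\theta_j$ by whichever of $\theta_j\pm a$ has the larger $\ell_1$ norm. That norm lies in $[1/2,1]$.

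The resulting centroids come from some $W\in\mathcal W$ and still minimize $\tilde F_s$. Each has squared Euclidean norm at least $1/(4m)$, so
$$F_{-\infty}(W)\ge\frac n{8m}>\frac n{24m^2}\min F_s.$$
By the uniform convergence in (6), almost surely both conclusions of the theorem hold on $\zeta X$ for all sufficiently small $\zeta$. Fatou's lemma gives a deterministic $\zeta$ for which they hold with probability at least $1-\delta$. ∎

### A.5 Proof of Theorem 4

Let $\rho$ be uniform on the ball of radius $\eta$ with probability $1-\eta$, and uniform on the unit sphere with probability $\eta$. Since $\|\phi(x)-\phi(0)\|^2\le\|x\|^2$, the optimal risk is at most $2\eta$.

Fix $\Omega\ne0$, and let $Q$ be the convex hull of the image of the unit ball under $\tilde\phi$. Since $D<d$, every point of the ball can be moved to the sphere along $\ker\Omega$ without changing its features. Thus $Q$ is also the convex hull of the image of the sphere.

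Consider a minimizer on $Q^k$ of
$$\tilde\Psi(\Theta)=\int\min_j\|\tilde\phi(x)-\theta_j\|^2d\rho(x).$$
The image of $\rho$ has infinite support. Every Voronoi cell therefore has positive mass, since otherwise moving its centroid to an uncovered support point would lower the cost. By optimality, $\theta_j$ is the mean of $\tilde\phi$ on its cell.

We claim that $\theta_j$ lies in the relative interior of $Q$. Otherwise some affine function is nonnegative on $Q$, vanishes at $\theta_j$, and is not identically zero on $Q$. Its composition with $\tilde\phi$ is analytic and does not vanish identically on the ball or on the connected sphere. The composition is therefore positive $\rho$-almost everywhere, although its mean on the cell is zero. This is a contradiction.

The set of minimizers is compact. Hence there is a compact subset $Q_0$ of the relative interior of $Q$ such that $Q_0^k$ contains a neighborhood of this set in $Q^k$.

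By the uniform law of large numbers and $\min_jy_j\le M_{s_n}(y)\le k^{1/|s_n|}\min_jy_j$, the normalized empirical objective almost surely converges to $\tilde\Psi$ uniformly on $Q^k$. Its minimizers over $Q^k$ thus lie in $Q_0^k$ for large $n$.

Almost surely, the sample points on the sphere also become dense in it. The convex hulls of their features converge to $Q$ in Hausdorff distance, so they eventually contain $Q_0$. For large $n$, some exact minimizer $W$ of $\tilde f_{s_n}$ is therefore supported entirely on points of the sphere.

For this $W$, every $j$, and $\|x\|\le1/2$, taking the inner product with $\phi(x)$ gives
$$\Big\|\phi(x)-\sum_lW_{lj}\phi(x_l)\Big\|\ge\sum_lW_{lj}\big(1-K(x-x_l)\big)\ge1-e^{-1/8}>\frac1{10}.$$
Such points $x$ have $\rho$-mass at least $1/2$, so the risk is at least $1/200$. ∎
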